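# A Short Proof of a Corrected Oracle Property with Exponential Squared Loss for the Gaussian Spatial Durbin Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Song and Cheng stated consistency and oracle theorems for penalized exponential squared loss in the spatial Durbin model. We give a short proof based on one gradient expansion and two inequalities. The setting is theirs: fixed dimension, Gaussian errors, and their conditions on the design and penalty, made precise where they are ambiguous. For the reduced-form criterion used in their appendix, we obtain a sparse, root-$n$ consistent local maximizer, which is asymptotically normal whenever the score covariance converges. The printed result is false in general, because its covariance omits spatial cross terms. We restore these terms, and we recover the printed formula when they vanish and the errors have a common variance. An example also shows that the structural criterion can be inconsistent.

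**Keywords:** spatial Durbin model; exponential squared loss; oracle property

## 1. Introduction

The spatial Durbin model (SDM) lets a response depend on the responses and covariates of neighboring units (Anselin, 1988 [1]). Since every covariate enters twice, variable selection is a natural concern.

Fan and Li (2001) [2] introduced the oracle property for penalized estimators, and Zou (2006) [3] proved it for the adaptive lasso. Wang et al. (2013) [4] obtained it for the robust exponential squared loss with independent data. Song et al. (2021) [5] applied this loss to the spatial autoregressive model, and Liu, Song and Cheng (2023) [6] applied it to the SDM. The proof in [6] follows the three stages of [2]. It expands the criterion on a large sphere to get a rate, expands to third order to get sparsity, and expands the estimating equations to get normality.

The closest alternative first solves the problem on the true support and then checks the other coordinates. Fan and Lv (2011) [7] do this for generalized linear models, using a second-order condition. Gauss and Nagler (2024) [8] do it for estimating equations, using curvature and incoherence conditions. Both allow growing dimension. For convex criteria, Hjort and Pollard (1993) [9] obtain rate and normality together by comparing the estimator with the optimizer of an approximating quadratic.

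We combine these two ideas by maximizing over a small ball in the true support, centered at the optimizer of the quadratic. The contributions are as follows.

1. Under Assumptions 1–8 below, one expansion and two inequalities, (A4) and (A5), give existence, rate, sparsity and a linear representation. There is no preliminary consistency argument and no concavity check.
2. The proof accounts for the spatial dependence of the Gaussian errors. Beyond elementary probability, it uses only a classical covariance identity. It also needs only $\gamma_n-\gamma_0=o_p(1)$, as stated in [6], whereas the proof there invokes $\sqrt n(\gamma_n-\gamma_0)=o_p(1)$.
3. We show that the theorems of [6] cannot be proved literally. The covariance needs a correction, and the structural criterion needs an exogenous lag. Corollary 1 identifies when the printed formula holds.

Section 2 states the results, Section 3 gives two counterexamples, and Section 4 concludes. The proofs are in Appendices A and B.

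## 2. Variable Selection and Estimation

### 2.1. Spatial Durbin Model

Let $W$ be a nonrandom $n\times n$ matrix and $X$ an $n\times p$ design, with $p$ fixed. Put $\tilde X=[X,WX]$. The model is

$$Y=\rho_0WY+\tilde X\tilde\beta_0+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I)\ \text{independent of }X. \tag{1}$$

Write $\theta=(\rho,\tilde\beta)\in(-1,1)\times\mathbb R^{2p}$, with true value $\theta_0$. Order the coefficients so that $\tilde\beta_{0j}\ne0$ exactly for $j\le s$. The subscript $A$ denotes the coordinates $\rho,1,\dots,s$, and $N$ denotes the rest. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $C,c$ for positive constants.

### 2.2. Variable Selection Criterion

We study

$$\ell_n(\theta)=\sum_{i=1}^n\exp\{-e_i(\theta)^2/\gamma_n\}-n\sum_{j=1}^{2p}p_{\lambda_j}(|\tilde\beta_j|). \tag{2}$$

Each penalty is continuous on $[0,\infty)$, differentiable on $(0,\infty)$, and zero at zero. The adaptive lasso is $p_{\lambda_j}(t)=\lambda_jt$. Both $\gamma_n$ and the $\lambda_j$ may depend on the data. Two choices of residual $e(\theta)$ appear in [6], and we treat them together.

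**Reduced form.** The appendix of [6], and the matrices in its theorem, use $e(\theta)=Y-m(\theta)$ with $m(\theta)=(I-\rho W)^{-1}\tilde X\tilde\beta$. Define

$$G=W(I-\rho_0W)^{-1},\qquad Z=[\,Gm(\theta_0),\ (I-\rho_0W)^{-1}\tilde X\,],\qquad r=(I+\rho_0G)\varepsilon=e(\theta_0).$$

Multiplying $(I-\rho W)\{m(\theta)-m(\theta_0)\}=(\rho-\rho_0)Wm(\theta_0)+\tilde X(\tilde\beta-\tilde\beta_0)$ by $(I-\rho_0W)^{-1}$ gives

$$e(\theta)=r-\{I-(\rho-\rho_0)G\}^{-1}Z(\theta-\theta_0). \tag{3}$$

**Exogenous case.** The main text of [6] uses the structural residual $Y-\rho WY-\tilde X\tilde\beta$ and sets endogeneity aside. This means treating $[WY,\tilde X]$ as a design $Z$ independent of $\varepsilon$. The model is then $Y=Z\theta_0+\varepsilon$, and (3) holds with $G=0$ and $r=\varepsilon$.

In both cases, $r\sim N(0,\Omega)$ is independent of $Z$. We write $Z_i^\top$ for the rows of $Z$.

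### 2.3. Oracle Properties and Large Sample Properties

Let $a_n=\max_{j\le s}|p'_{\lambda_j}(|\tilde\beta_{0j}|)|$ and $b_n=\max_{j\le s}|p''_{\lambda_j}(|\tilde\beta_{0j}|)|$. The assumptions are numbered as in [6].

**Assumption 1.** $n^{-1}Z^\top Z\to_p\Sigma$, a positive definite matrix, and $n^{-1}\sum_i|Z_i|^3=O_p(1)$.

**Assumption 2.** $I-\rho W$ is invertible for $|\rho|<1$.

**Assumption 3.** $W$ has uniformly bounded absolute row and column sums. (We do not use this.)

**Assumption 4.** $\|G\|\le C$. Consequently $\|\Omega\|\le C$.

**Assumption 5.** $\sqrt n\min_{j>s}\lambda_j\to_p\infty$, and almost surely $\liminf_{n}\liminf_{t\downarrow0}\min_{j>s}p'_{\lambda_j}(t)/\lambda_j>0$.

**Assumption 6.** $\sqrt n\,a_n=o_p(1)$ and $b_n=o_p(1)$.

**Assumption 7.** $\gamma_n\to_p\gamma_0>0$.

**Assumption 8.** For $j\le s$, $\lambda_j=o_p(1)$ and $p''_{\lambda_j}$ is $C_2$-Lipschitz on $(C_1\lambda_j,\infty)$.

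These make the conditions of [6] precise in the following ways.

- The limit theorem of [6] includes $\hat\rho$, so $Z$ must have a column for $\rho$. We use the derivative of $m$ with respect to $\rho$.
- Assumption 1 is stated for sample moments. Remark A1 derives it from the population version when the rows of $X$ are i.i.d.
- Assumption 5 is weaker than the printed condition $\lambda_j\to_p\infty$.
- We take absolute values in $a_n$ and $b_n$. The condition $\lambda_j=o_p(1)$ for $j\le s$ comes from Section 2.5 of [6]. For the adaptive lasso it follows from Assumption 6.

Let $\psi_\gamma(t)=(2t/\gamma)e^{-t^2/\gamma}$ and $\psi=\psi_{\gamma_0}$, applied to vectors coordinatewise. Define

$$S=\frac1{\sqrt n}\sum_i\psi(r_i)Z_i,\qquad H=\frac1n\sum_iE[\psi'(r_i)]Z_iZ_i^\top,\qquad \Sigma_{2n}=\frac1n\sum_{i,k}E[\psi(r_i)\psi(r_k)]Z_{iA}Z_{kA}^\top .$$

As in [6], let $\Sigma_1$ be diagonal with entries $p''_{\lambda_j}(|\tilde\beta_{0j}|)$, and let $\Delta$ have entries $p'_{\lambda_j}(|\tilde\beta_{0j}|)\operatorname{sign}(\tilde\beta_{0j})$, for $j\le s$. Their $\rho$-entries are zero.

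**Theorem 1.** *Under Assumptions 1–8, in the reduced form or the exogenous case, there is a $\hat\theta$ which is a local maximizer of $\ell_n$ with probability tending to one and satisfies $|\hat\theta-\theta_0|=O_p(n^{-1/2})=O_p(n^{-1/2}+a_n)$.*

**Theorem 2 (Oracle Property).** *Under the same conditions, this $\hat\theta$ satisfies:*

*(i) sparsity: $P(\hat\theta_N=0)\to1$;*

*(ii) asymptotic normality: $\sqrt n\,H_{AA}(\hat\theta_A-\theta_{0A})=S_A+o_p(1)$. If $\Sigma_{2n}\to_p\Sigma_2$, a nonrandom matrix, then for any $I_1=-H_{AA}+o_p(1)$,*

$$\sqrt n\,(I_1+\Sigma_1)\{\hat\theta_A-\theta_{0A}+(I_1+\Sigma_1)^{-1}\Delta\}\to_dN(0,\Sigma_2). \tag{4}$$

*Both conclusions hold for every root-$n$ consistent sequence of local maximizers if, for each $R>0$,*

$$\sqrt n\,\min_{j>s}\ \inf_{0<t\le R/\sqrt n}p'_{\lambda_j}(t)\to_p\infty. \tag{5}$$

Condition (5) is what the sign argument of [6] tacitly uses. For the adaptive lasso it follows from Assumption 5. The negative definiteness hypothesis of [6] is automatic, by (A3) below.

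The formulas printed in [6] presuppose a single error law. In that situation, Theorem 2 takes the following form.

**Corollary 1.** *In addition to the conditions of Theorem 1, suppose that the $r_i$ have a common variance not depending on $n$, and that the terms with $i\ne k$ in $\Sigma_{2n}$ sum to $\Lambda+o_p(1)$, with $\Lambda$ nonrandom. Then (4) holds with*

$$I_1=\frac2{\gamma_0}E\Big[e^{-r_1^2/\gamma_0}\Big(\frac{2r_1^2}{\gamma_0}-1\Big)\Big]\Sigma_{AA},\qquad \Sigma_2=E[\psi(r_1)^2]\,\Sigma_{AA}+\Lambda .$$

*These are the matrices printed in [6] if and only if $\Lambda=0$. In particular, the printed limit holds in the exogenous case, and in the reduced form when $\rho_0=0$.*

## 3. Examples

Let $n$ be a multiple of 3. Let $W$ be block diagonal, each block being the $3\times3$ cyclic permutation matrix $\Pi$. Take $p=1$, independent standard normal $X_i$, $\sigma=1$ and $\theta_0=(1/2,1,0)$. Use $\gamma_n=\gamma_0$ and $p_{\lambda_j}(t)=\lambda_jt$, with $\lambda_1=1/n$ and $\lambda_2=n$. The blocks of data are i.i.d., and the units within a block have the same law.

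The matrix $U=(I-\Pi/2)^{-1}=\frac87(I+\Pi/2+\Pi^2/4)$ has positive entries. On each block, $r=U\varepsilon$ and $Z=[\Pi U^2X,\ UX,\ \Pi UX]$.

Multiplying $\Pi U^2$, $U$ and $\Pi U$ by $U^{-2}$ gives $\Pi$, $I-\Pi/2$ and $\Pi-\Pi^2/2$, which are linearly independent. A circulant matrix with a zero row is zero, so $\Sigma=EZ_1Z_1^\top$ is positive definite. Assumptions 1–8 and (5) therefore hold, as does the printed form of Assumption 5.

### 3.1. The Cross Terms Cannot Be Omitted

By the law of large numbers,

$$\Lambda=\sum_{k=2,3}E[\psi(r_1)\psi(r_k)]\,E[Z_{1A}Z_{kA}^\top].$$

The matrices $E[Z_{1A}Z_{kA}^\top]$ have positive entries, because $U$ and $\Pi U^2$ do. The pair $(r_1,r_k)$ is positively correlated, so its density satisfies $f(x,y)>f(x,-y)$ for $x,y>0$. Since $\psi$ is odd and positive on $(0,\infty)$, we get $E[\psi(r_1)\psi(r_k)]>0$.

Thus every entry of $\Lambda$ is positive. No root-$n$ consistent local maximizer of the reduced-form criterion has the limit law printed in [6].

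### 3.2. The Structural Criterion Can Be Inconsistent

Now put the structural residual in (2), with $WY$ endogenous as it is under (1). Since $WY=Wm(\theta_0)+G\varepsilon$,

$$\frac1n\frac{\partial\ell_n}{\partial\rho}(\theta_0)=\frac1n\sum_i\psi(\varepsilon_i)(WY)_i\to_pG_{11}E[\varepsilon_1\psi(\varepsilon_1)]>0,\qquad G_{11}=\tfrac27 .$$

Because $\psi'$ is bounded, $n^{-1}\partial\ell_n/\partial\rho$ is Lipschitz in $\theta$ with an $O_p(1)$ constant. It vanishes at any local maximizer, so no sequence of local maximizers is consistent. This is the familiar bias of least squares in spatial autoregressions; see Lee (2002) [10].

## 4. Conclusions

In fixed dimension and under Assumptions 1–8, the oracle property for the Gaussian SDM follows from one gradient expansion and two inequalities. This applies to the reduced-form criterion, and to the structural criterion when the lag is exogenous. When the score covariance converges, its limit is the covariance in (4), and it generally contains spatial cross terms. Section 3 shows that neither the restriction on the criterion nor the cross terms can be dropped.

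## Appendix A. Proof of Theorem 1

We use the Gaussian covariance identity (see Bobkov, Götze and Houdré, 2001 [11]). Let $\xi,\xi'$ be independent standard Gaussian vectors and put $\xi^\tau=\tau\xi+\sqrt{1-\tau^2}\,\xi'$. For $C^1$ functions $g,h$ with bounded gradients,

$$\operatorname{Cov}\{g(\xi),h(\xi)\}=\int_0^1E[\nabla g(\xi)^\top\nabla h(\xi^\tau)]\,d\tau. \tag{A1}$$

In particular, $\operatorname{Var}g(\xi)\le\sup|\nabla g|^2$.

The first lemma replaces the Lindeberg–Feller theorem, which does not apply to dependent errors. Its proof is the argument of Chatterjee (2009) [12], in the characteristic function form of Tikhomirov (1980) [13].

**Lemma A1.** *Let $f\in C^2(\mathbb R)$ have bounded $f'$ and $f''$, and let $a\in\mathbb R^n$. Put $V=\sum_ia_i\{f(r_i)-Ef(r_i)\}$ and $\nu=\operatorname{Var}V$. Then*

$$\nu\le C|a|^2,\qquad |Ee^{\mathrm itV}-e^{-\nu t^2/2}|\le Ct^2|a|\max_i|a_i|,$$

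*where $C$ depends only on bounds for $\|\Omega\|$, $f'$ and $f''$.*

*Proof.* Write $r=\Omega^{1/2}\xi$. As a function of $\xi$, $V$ satisfies $|\nabla V|\le C|a|$ and $\|\nabla^2V\|\le C\max|a_i|$. The first bound gives $\nu\le C|a|^2$.

Let $T=\int_0^1\nabla V(\xi)^\top\nabla V(\xi^\tau)\,d\tau$. By (A1), $ET=\nu$. The gradient of $T$ in $(\xi,\xi')$ is bounded by $C|a|\max|a_i|$, and hence so is $E|T-\nu|$.

Put $\varphi(t)=Ee^{\mathrm itV}$. Applying (A1) to $e^{\mathrm itV}$ and $V$ gives $\varphi'(t)=-tE[Te^{\mathrm itV}]$. Hence $|\varphi'(t)+\nu t\varphi(t)|\le|t|E|T-\nu|$. Integrating the derivative of $e^{\nu t^2/2}\varphi(t)$ gives the second claim. ∎

We apply Lemma A1 conditionally on $Z$. Put $D=Z/\sqrt n$. Assumption 1 gives $\|D\|=O_p(1)$ and $\mu_n:=\max_i|D_i|=O_p(n^{-1/6})$.

Let $u=\sqrt n(\theta-\theta_0)$, and separate the penalties on the null coordinates:

$$L(u):=\ell_n(\theta_0+u/\sqrt n)=F(u)-\sum_{j>s}P_j(|u_j|),\qquad P_j(t)=np_{\lambda_j}(t/\sqrt n).$$

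**Lemma A2.** *For any $R=O_p(1)$,*

$$\eta_n:=\sup_{|u|\le R}|\nabla F(u)-(S-Hu)|=o_p(1).$$

*Proof.* It suffices to take $R$ constant. All estimates below are uniform in $|u|\le R$ and hold on events whose probability tends to one. By Assumptions 6 and 8, each penalty contained in $F$ has derivative at most $\sqrt na_n+R(b_n+C_2R/\sqrt n)=o_p(1)$ in absolute value. It remains to treat the loss.

For $\gamma\in\Gamma=[\gamma_0/2,2\gamma_0]$, the function $\psi_\gamma(t)$ and each of its partial derivatives are bounded. Both $\psi_\gamma$ and $\partial_\gamma\psi_\gamma$ are odd in $t$, so they have mean zero at $r_i$. Put $w=\psi_{\gamma_n}(r)$, so that $|w|\le C\sqrt n$. If $a$ is a function of $Z$ with $|a|=O_p(1)$, the variance bound of Lemma A1 and the Cauchy–Schwarz inequality give

$$a^\top\psi(r)=O_p(1),\qquad |a^\top w-a^\top\psi(r)|^2\le|\gamma_n-\gamma_0|\int_\Gamma\{a^\top\partial_\gamma\psi_\gamma(r)\}^2d\gamma=o_p(1). \tag{A2}$$

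By (3), the residual is $r-d(u)$, where $d(u)=(I-n^{-1/2}u_\rho G)^{-1}Du$. The gradient of the loss term is therefore $J^\top\psi_{\gamma_n}(r-d)$, where $J$ is the Jacobian of $d$. The Neumann series gives

$$d=Du+O_p(n^{-1/2}),\qquad J=D+n^{-1/2}GDM+O_p(n^{-1}),$$

where $M$ is the Jacobian of $u\mapsto u_\rho u$, so $\|M\|\le2R$. Applying (A2) to the columns of $D$ and $GD$ yields

$$J^\top w=S+o_p(1).$$

Next, the Lipschitz property of $\psi_{\gamma_n}$ and the mean value theorem give

$$J^\top\{\psi_{\gamma_n}(r-d)-w\}=D^\top\{\psi_{\gamma_n}(r-Du)-w\}+o_p(1)=-\sum_i\{\psi'(r_i)+\zeta_i\}D_iD_i^\top u+o_p(1),$$

with $\max_i|\zeta_i|\le C(|\gamma_n-\gamma_0|+R\mu_n)=o_p(1)$. Here $\sum_i|D_i|^2=O_p(1)$. The variance bound with weights $a_i=D_{ij}D_{ik}$ gives $\sum_i\psi'(r_i)D_iD_i^\top=H+O_p(\mu_n)$. The last display is thus $-Hu+o_p(1)$, and adding the last two displays finishes the proof. ∎

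**Proof of Theorem 1.** A Gaussian integral gives

$$E\psi'(r_i)=\frac2{\gamma_0}\Big(1+\frac{2\Omega_{ii}}{\gamma_0}\Big)^{-3/2}, \tag{A3}$$

which is bounded above and away from zero. So $\|H\|=O_p(1)$, and $H\succeq cI$ with probability tending to one. Also $S=O_p(1)$ by (A2). Hence $u^*=(H_{AA}^{-1}S_A,\,0)$ is $O_p(1)$, and we apply Lemma A2 with $R=|u^*|+2$.

Let $\hat u$ be a measurable maximizer of $F$ on the compact set

$$B=\{u:\ u_N=0,\ |u-u^*|\le1\},$$

and put $v=\hat u-u^*$. Moving from $\hat u$ toward $u^*$ cannot increase $F$. Since $v^\top(S-Hu^*)=0$,

$$0\le v^\top\nabla F(\hat u)\le-c|v|^2+\eta_n|v|. \tag{A4}$$

Therefore $|v|\le\eta_n/c=o_p(1)$.

By Lemma A2, $K:=\sup_{|u|\le R}|\nabla F(u)|$ is $O_p(1)$. By Assumption 5, $\min_{j>s}\liminf_{t\downarrow0}P_j'(t)\to_p\infty$. So, with probability tending to one, $|v|<1$ and $P_j(t)\ge Kt$ for all $j>s$ and all sufficiently small $t$. On this event, every $u$ close enough to $\hat u$ has $(u_A,0)\in B$, and

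$$L(u)\le F(u_A,0)+K|u_N|-K\sum_{j>s}|u_j|\le F(\hat u)=L(\hat u). \tag{A5}$$

Thus $\hat\theta=\theta_0+\hat u/\sqrt n$ is a local maximizer of $\ell_n$, and $\hat u=u^*+o_p(1)=O_p(1)$. ∎

**Remark A1 (population form of Assumption 1).** This remark is not used in the proofs. In the reduced form, suppose that the rows of $X$ are i.i.d. and square integrable. Suppose also, as in [6], that the $Z_i$ have a common law with $EZ_iZ_i^\top=\Sigma$ positive definite and $E|Z_i|^3<\infty$. Markov's inequality gives the third-moment condition.

Each entry of $n^{-1}Z^\top Z$ is a finite sum of forms $n^{-1}x^\top Qy$, where $x,y$ are columns of $X$ and $Q$ is nonrandom with $\|Q\|\le C$. After centering $x$ and $y$, the linear and off-diagonal parts have variance $O(1/n)$. The diagonal part is an average of i.i.d. integrable variables with bounded weights, so it differs from its mean by $o_p(1)$. Hence $n^{-1}Z^\top Z\to_p\Sigma$.

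## Appendix B. Proof of Theorem 2

### Appendix B.1. Proof of Theorem 2(i)

The maximizer constructed above has $\hat u_N=0$.

Now assume (5), and let $\check u=O_p(1)$ be any sequence of local maximizers of $L$. If $\check u_j\ne0$ for some $j>s$, stationarity gives $|P_j'(|\check u_j|)|=|\partial_jF(\check u)|$. The right side is $O_p(1)$ by Lemma A2, while (5) makes the left side diverge. Hence $P(\check u_N=0)\to1$. ∎

### Appendix B.2. Proof of Theorem 2(ii)

For $\hat u$, inequality (A4) gives $H_{AA}\hat u_A=S_A+o_p(1)$. For $\check u$, the same relation follows from $\check u_N=0$, $\nabla_AF(\check u)=0$ and Lemma A2.

By Assumption 6, $\Sigma_1=o_p(1)$ and $\sqrt n\Delta=o_p(1)$. The left side of (4) therefore equals $-S_A+o_p(1)$.

Fix a vector $b$ and apply Lemma A1 with $f=\psi$ and $a_i=b^\top D_{iA}$. This gives

$$E[e^{\mathrm ib^\top S_A}\mid Z]=e^{-b^\top\Sigma_{2n}b/2}+O_p(\mu_n)\to_pe^{-b^\top\Sigma_2b/2}.$$

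By bounded convergence, $S_A\to_dN(0,\Sigma_2)$. The limit is symmetric, so (4) follows. ∎

**Proof of Corollary 1.** With a common variance, Assumption 1 gives $-H_{AA}\to_p-E[\psi'(r_1)]\Sigma_{AA}=I_1$. It also shows that the terms with $i=k$ in $\Sigma_{2n}$ converge to $E[\psi(r_1)^2]\Sigma_{AA}$, which is the printed covariance. Theorem 2 now applies. In the exogenous case, or when $\rho_0=0$, we have $\Omega=\sigma^2I$, so every cross term is zero. ∎
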